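# A Subquadratic Linear Programming Relaxation for Finding Motifs of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-of-pairs *motif finding problem* asks for one substring of length $\ell$ from each of $p$ sequences, chosen so that the total pairwise Hamming distance is smallest. With $N$ candidate substrings per sequence, its standard linear programming relaxation has $\Theta(p^2N^2)$ variables. Kingsford, Zaslavsky and Singh matched the strength of this relaxation with $O(p^2N\ell)$ variables and exponentially many constraints. We show that $O(p^2N^{2-\delta})$ variables and constraints in total suffice, where $\delta=\Omega(c^{-71})$, $c=\max\{1,\sigma\ell/\ln N\}$, and $\sigma$ is the alphabet size. For a fixed alphabet and $\ell=O(\log N)$, the size is therefore below quadratic by a power of $N$. The equivalence is exact, holds for arbitrary sequences, and survives branching. The bound does not apply to the number of nonzero coefficients, and we do not obtain a polynomial-time construction of the program.

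## 1 Introduction

Transcription factors control gene expression by binding short stretches of DNA, and the sites bound by one factor tend to resemble each other. Such sites can therefore be predicted by selecting one substring from each of several regulatory regions so that the selected strings are as close together as possible. When this is done by integer programming, one wants a linear programming (LP) relaxation that is both tight and small.

Suppose there are $p$ sequences, each with $N$ candidate substrings of length $\ell$. The relaxation LP1 of Zaslavsky and Singh [21] has a variable for each pair of candidates from different sequences. Kingsford, Zaslavsky and Singh [13] grouped these pairs by cost. Their main theorem states that the resulting program LP2 is as tight as LP1, provided that it includes a family of constraints whose size is exponential in $N$.

Since LP1 consists of coupled transportation problems, two other lines of work apply to it. Covering a graph by complete bipartite subgraphs [20] describes each cost class with $O(N^2/\log N)$ inequalities [10, 4], a logarithmic saving. Transportation can also be written as a flow through the ambient grid [16, 5]. Here that grid is the set of all strings of length $\ell$, which is larger than LP1 once $\ell$ exceeds a fixed multiple of $\log N$. For the simpler task of finding Hamming nearest neighbors, truly subquadratic *algorithms* are known whenever $\ell=O(\log N)$ [1], but they do not yield linear programs.

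We prove that, over a fixed alphabet and for $\ell=O(\log N)$, LP1 has an exact reformulation with $O(p^2N^{2-\delta})$ variables and constraints, for a constant $\delta>0$. To our knowledge this is the first polynomial saving that holds for every constant multiple of $\log N$. No assumption is made about the sequences.

The proof has two parts. First, we replace the exponential family of constraints by a short list of hashed constraints. This is exact for any bipartite graph with no large empty rectangle. Second, we show that all but a polynomially small fraction of the pairs of substrings can be covered by such graphs. To do so we divide each sequence into sets of substrings whose covariance changes little on passing to a subset. For two such sets, either the costs are exactly additive on large blocks, or random blocks give graphs of the required kind.

Several ingredients come from earlier work. The hash functions are those of [11]. Hashing has been used in a similar way in secret sharing, including for graphs with small independent sets [3, 7]. Our partition is an energy-increment argument in the tradition of [12, 9], and the sampling argument follows Kleitman and Winston [14]. The additive blocks are analogous to the monochromatic rectangles of low-rank matrices [17]. We find them with the reverse Minkowski method of Regev and Stephens-Davidowitz [19].

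## 2 Formal Problem Specification

The input is $p$ sequences over an alphabet of $\sigma$ letters, each having $N\ge2$ substrings of length $\ell$. The substrings of sequence $i$ form a set $V_i$ of *nodes*, called a *part*. Node $u$ starts at position $\mathbf{pos}(u)\in\{1,\dots,N\}$. For nodes $u,v$ in different parts, $w_{uv}$ is the Hamming distance between their substrings. We seek nodes $u_i\in V_i$ minimizing $\sum_{i<j}w_{u_iu_j}$.

Put
$$c=\max\{1,\sigma\ell/\ln N\},\qquad r=\max\{\sigma\ell,\lceil\ln N\rceil\}.$$
Encode each letter by its indicator vector and pad with zeros. This gives every node a vector $a_u$ with
$$a_u\in\mathbb Z^r,\qquad |a_u|^2\le r,\qquad w_{uv}=\ell-\langle a_u,a_v\rangle. \tag{1}$$

For a nonempty set $I$ of nodes, $\bar a_I$ and $\Sigma_I$ denote the mean and covariance matrix of $a_u$ for $u$ uniform in $I$. Similarly, $\Sigma_\mu$ is the covariance matrix under a distribution $\mu$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\succeq$ for the positive semidefinite order.

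## 3 Integer Programming Formulations

### 3.1 Earlier formulations

The integer program of [21] has node variables $X_u$ and edge variables $X_{uv}=X_{vu}$. Its relaxation is

$$
\begin{array}{lll}
\text{Minimize}&\sum_{\{u,v\}}w_{uv}X_{uv}\\
\text{subject to}&\sum_{u\in V_i}X_u=1&\text{for all } i\\
&\sum_{u\in V_i}X_{uv}=X_v&\text{for all } i \text{ and } v\notin V_i\\
&X_u,X_{uv}\ge0.
\end{array}\tag{LP1}
$$

A *node vector* is a nonnegative vector $X=(X_u)$ that satisfies the first set of constraints. We write $\mathrm{LP1}(X)$ for the optimum when the node variables are fixed to $X$.

The program LP2 of [13] keeps only the total weight sent from each node to each other part at each distance. To ensure that these totals come from edge variables, it imposes Hall's condition on every set of nodes, for every distance and pair of parts.

### 3.2 A formulation with hashed bins

We aggregate edges more freely. A *bin* between $V_i$ and $V_j$ is a bipartite graph $g$ with sides $C_g\subseteq V_i$ and $C'_g\subseteq V_j$. It carries an integer *price* $\pi_{ug}$ on each of its nodes and an integer *order* $1\le k_g\le N$, subject to two conditions:

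- **(B1)** Every edge $uv$ of $g$ has $\pi_{ug}+\pi_{vg}\ge w_{uv}$.
- **(B2)** Any $k_g$ nodes of $C_g$ and any $k_g$ nodes of $C'_g$ are joined by at least one edge of $g$.

A bin *serves* those of its edges for which (B1) is an equality. A *cover* $\mathcal B_{ij}$ is a family of bins in which every pair in $V_i\times V_j$ is served. Any one pair can be served by a *singleton* bin of order 1.

Let $P_k$ be the set of the first $\lceil(k-1)^2\log_2N\rceil$ primes, so that $P_1$ is empty. Let $\mathcal N_g$ denote neighborhoods in $g$. Given a cover for each $i<j$, we introduce a variable $Y_{ug}$ for each node $u$ of each bin $g$. We also introduce a variable $Z_{ugqb}$ for each $q\in P_{k_g}$ and each residue $b$ modulo $q$. It stands for the weight that $u$ sends through $g$ to nodes whose position is $b$ modulo $q$.

$$
\begin{array}{llll}
\text{Minimize}&\sum_g\sum_{u\in g}\pi_{ug}Y_{ug}\\
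\text{subject to}&\sum_{u\in V_i}X_u=1&\text{for all }i&\text{(LP3a)}\\
&\sum_{g\in\mathcal B_{ij}:\,u\in g}Y_{ug}=X_u&\text{for } i<j,\ u\in V_i\cup V_j&\text{(LP3b)}\\
&\sum_{u\in C_g}Y_{ug}=\sum_{v\in C'_g}Y_{vg}&\text{for all }g&\text{(LP3c)}\\
&\sum_bZ_{ugqb}=Y_{ug}&\text{for }u\in g,\ q\in P_{k_g}&\text{(LP3d)}\\
&\sum_{v\in\mathcal N_g(u)}Z_{v,g,q,\,\mathbf{pos}(u)\bmod q}\ge Y_{ug}&\text{for }u\in g,\ q\in P_{k_g}&\text{(LP3e)}\\
&X,Y,Z\ge0.
\end{array}
$$

We call this program LP3, and define $\mathrm{LP3}(X)$ as before. Requiring $X_u\in\{0,1\}$ gives the mixed integer program IP3.

**Lemma 1.** *For any choice of covers, $\mathrm{LP3}(X)=\mathrm{LP1}(X)$ for every node vector $X$. In particular, IP3 is an exact formulation of motif finding.*

*Proof.* Take a solution of LP1 and assign each pair $uv$ to one bin that serves it. Let $Y_{ug}$ be the sum of $X_{uv}$ over the pairs at $u$ assigned to $g$. Let $Z_{ugqb}$ be the part of this sum with $\mathbf{pos}(v)\equiv b\pmod q$. All constraints of LP3 hold, and the objective value is unchanged.

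Conversely, take a solution of LP3 and fix a bin $g$ of order $k$. Write $y(Q)=\sum_{u\in Q}Y_{ug}$. We claim that every subset $Q$ of either side satisfies
$$y(Q)\le y(\mathcal N_g(Q)). \tag{2}$$

Suppose first that $0<|Q|<k$. The pairwise differences of the positions in $Q$ have at most $\binom{k-1}2\log_2N<|P_k|$ prime factors in all. Hence some $q\in P_k$ gives the nodes of $Q$ distinct residues. Sum (LP3e) over $u\in Q$ for this $q$. No $Z$ variable appears twice, and each one that appears belongs to a node of $\mathcal N_g(Q)$. Thus (LP3d) gives (2).

Now suppose that $|Q|\ge k$, say with $Q\subseteq C_g$. By (B2), the set $Q'=C'_g\setminus\mathcal N_g(Q)$ has fewer than $k$ nodes. Its neighbors lie outside $Q$, so the first case gives $y(Q')\le y(C_g\setminus Q)$. Together with (LP3c), this proves (2).

By (2), (LP3c) and the max-flow min-cut theorem, as in [13], there are nonnegative weights on the edges of $g$ that sum to $Y_{ug}$ at each node $u$. By (B1), their cost is at most $\sum_u\pi_{ug}Y_{ug}$. Adding these weights over all bins and using (LP3b) gives a solution of LP1 with the same node vector and no greater cost.

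Finally, if $X$ is integral then LP1 forces $X_{uv}=X_uX_v$, so $\mathrm{LP1}(X)$ is the cost of the chosen substrings. $\square$

### 3.3 The size of IP3

Define the *size* of a bin $g$ to be
$$(|C_g|+|C'_g|)\Big(1+\sum_{q\in P_{k_g}}q\Big).$$
The number of variables and constraints of LP3, including sign constraints, is at most a constant times the total size of the bins, plus $O(p^2N)$.

A bin of order 1 has size $|C_g|+|C'_g|$. Since the $n$th prime is $O(n\log(n+1))$, a bin of order $k$ has size
$$O\big((|C_g|+|C'_g|)\,k^4\ln^3N\big). \tag{3}$$

## 4 Linear programming relaxations

By Lemma 1, every choice of covers gives a relaxation as tight as LP1. We now show that small covers exist.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. For any instance, let $c=\max\{1,\sigma\ell/\ln N\}$ and $\delta=(K_0c)^{-71}$. Then the covers can be chosen so that LP3 has $O(p^2N^{2-\delta})$ variables and constraints, with an absolute implied constant. This program has the same optimal value and the same optimal node vectors as LP1. The same is true after any linear constraints on the node variables are added to both programs.*

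*Proof.* The statements about optima follow from Lemma 1. It remains to find a cover of total size $O(N^{2-\delta})$ for each pair of parts $V_i,V_j$.

If $\delta\ln N<1$, singleton bins suffice. Otherwise put $K=K_0c$, so that $r\ge\ln N\ge K^{71}$. For the rest of the paper, fix
$$\eta=K^{-9},\quad H=K^{-24}r,\quad h=K^{-36}r,\quad t=6Kh,\quad m=\lceil e^h\rceil,\quad k=\lceil e^{h/5}\rceil.$$
For $K_0$ large enough,
$$r\le\tfrac K8\ln N,\qquad K\le h,\qquad \ln N\le r\le h^3,\qquad k\le m\le e^H\le N^{1/4},\qquad \delta\ln N\le h/6. \tag{4}$$
In particular, fixed powers of $r$ and $\ln N$ are negligible compared with $e^{h/40}$. Each numerical estimate below holds once $K_0$ exceeds an absolute constant.

Lemma 2 below divides all but $N^{3/4}$ nodes of each part into disjoint *regular* sets, each with at least $\sqrt N$ nodes. We use singleton bins for the at most $2N^{7/4}$ pairs that involve a remaining node.

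Let $A\subseteq V_i$ and $B\subseteq V_j$ be regular sets with at least $\sqrt N$ nodes each. Call $(A,B)$ *flat* if $\operatorname{tr}(\Sigma_A\Sigma_B)\le\eta r$, and *rough* otherwise. Lemma 4 for flat pairs and Lemma 6 for rough pairs show that $A\times B$ can be served by bins of total size $O(|A||B|N^{-\delta})$. Summing over $A$ and $B$ proves the theorem. $\square$

### 4.1 Regular sets

Write $S_I=\mathrm{Id}+\Sigma_I$. For nonempty $I\subseteq A$, let $\Delta=\bar a_I-\bar a_A$ and
$$D_A(I)=|\Delta|^2+\Delta^{\mathsf T}S_A^{-1}\Delta+\Big[\operatorname{tr}(S_A^{-1}S_I)-r-\ln\det(S_A^{-1}S_I)\Big].$$
All three terms are nonnegative, the last because $\ln x\le x-1$. We call $A$ *regular* if
$$D_A(I)\le K\ln(e|A|/|I|)\qquad\text{for every nonempty } I\subseteq A. \tag{5}$$

**Lemma 2.** *Each part contains disjoint regular sets, each with at least $\sqrt N$ nodes, that together omit fewer than $N^{3/4}$ nodes.*

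*Proof.* We show that any set $U$ of at least $N^{3/4}$ nodes contains a regular set of at least $\sqrt N$ nodes. The lemma follows by removing such sets one at a time.

Let $\Phi(A)=\operatorname{tr}\Sigma_A+\ln\det S_A$. By (1), $0\le\Phi(A)\le2r$. Split $A$ into nonempty sets $I$ and $I'$, and put $\lambda=|I|/|A|$. The law of total covariance gives
$$S_A\succeq\lambda S_I+(1-\lambda)S_{I'}+\lambda\Delta\Delta^{\mathsf T}. \tag{6}$$
Using $\ln x\le x-1$ and then (6),
$$
\begin{aligned}
(1-\lambda)\ln\det(S_A^{-1}S_{I'})&\le(1-\lambda)\big(\operatorname{tr}(S_A^{-1}S_{I'})-r\big)\\
&\le\lambda\big(r-\operatorname{tr}(S_A^{-1}S_I)-\Delta^{\mathsf T}S_A^{-1}\Delta\big).
\end{aligned}
$$
Combining this with the trace of (6) yields
$$\Phi(A)-\lambda\Phi(I)-(1-\lambda)\Phi(I')\ge\lambda D_A(I). \tag{7}$$

Give a partition of $U$ the potential
$$\sum_A\frac{|A|}{|U|}\Big(\Phi(A)+K\ln\frac{|U|}{|A|}\Big).$$
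Start with the single class $U$. While some class $A$ has a subset $I$ violating (5), split $A$ into $I$ and $A\setminus I$. Both are nonempty, since $D_A(A)=0$. The binary entropy of $\lambda$ is at most $\lambda\ln(e/\lambda)$, so by (7) each split lowers the potential.

After fewer than $|U|$ splits, all classes are regular and the potential is at most $2r$. The largest class $A$ therefore has $\ln(|U|/|A|)\le2r/K\le\frac14\ln N$. $\square$

**Lemma 3.** *Let $A$ be regular, and put $\xi=\eta r/(24K)$.*

1. *For a unit vector $z$ and $x>0$, the fraction of $u\in A$ with $\langle a_u-\bar a_A,z\rangle\ge x$ is at most $e^{1-x^2/K}$.*
2. *$\|\Sigma_A\|\le6K$.*
3. *If $I\subseteq A$ and $|I|\ge e^{-H}|A|$, then $|\bar a_I-\bar a_A|^2\le\xi$ and $\|\Sigma_I-\Sigma_A\|_1\le\xi$.*

*Proof.* If the set in part 1 is nonempty, it has $|\Delta|\ge x$, and (5) gives the bound. Integrating the two tails bounds the variance in any direction by $2eK\le6K$, which proves part 2.

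For part 3, put $D=D_A(I)$. By (5), $|\Delta|^2\le D\le2KH=2K^{-23}r\le\xi$. Let $x_1,\dots,x_r$ be the eigenvalues of $S_A^{-1/2}S_IS_A^{-1/2}$. Since $x-1-\ln x\ge(\sqrt x-1)^2$, we have $\sum_i(\sqrt{x_i}-1)^2\le D$. The Cauchy–Schwarz inequality then gives
$$\sum_i|x_i-1|\le D+2\sqrt{rD}\le3\sqrt{rD}.$$
As $\|S_A\|\le7K$, it follows that $\|\Sigma_I-\Sigma_A\|_1\le21K\sqrt{rD}\le30K^{-21/2}r\le\xi$. $\square$

### 4.2 Flat pairs

For a flat pair, the costs are approximately a sum of one price per endpoint. We use the integrality in (1) to make this exact on large blocks.

A lattice is *weakly stable* [15] if each of its sublattices has determinant at least 1. Determinants are taken in the span of the sublattice, and $\det\{0\}=1$. A weakly stable lattice of determinant 1 is *stable*.

**Lemma 4.** *If $(A,B)$ is flat, then $A\times B$ can be served by bins of order 1 and total size $O(|A||B|N^{-\delta})$.*

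*Proof.* Let $T$ be the positive definite matrix with $T^2=(\Sigma_B+\eta\,\mathrm{Id})/\sqrt\eta$. Flatness, $\operatorname{tr}\Sigma_A\le r$ and Lemma 3 give
$$\operatorname{tr}(T^2\Sigma_A)\le2\sqrt\eta\,r,\qquad\operatorname{tr}(T^{-2}\Sigma_B)\le\sqrt\eta\,r,\qquad\|T^2\|,\ \|T^{-2}\|\le7K/\sqrt\eta.$$
Define
$$A^\circ=\{u\in A:|T(a_u-\bar a_A)|^2<3\sqrt\eta\,r\},\qquad B^\circ=\{v\in B:|T^{-1}(a_v-\bar a_B)|^2<3\sqrt\eta\,r\}.$$
If $I\subseteq A$ has at least $e^{-H}|A|$ nodes, then by Lemma 3 the average of $|T(a_u-\bar a_A)|^2$ over $I$ is
$$\operatorname{tr}(T^2\Sigma_I)+|T(\bar a_I-\bar a_A)|^2\le\operatorname{tr}(T^2\Sigma_A)+2\xi\|T^2\|<3\sqrt\eta\,r.$$
Hence $|A\setminus A^\circ|<e^{-H}|A|$. In the same way, $|B\setminus B^\circ|<e^{-H}|B|$. Since $e^{-H}\le N^{-\delta}$, we can afford singleton bins for all pairs outside $A^\circ\times B^\circ$.

Consider the lattice $\Lambda=T\mathbb Z^r$, whose dual is $\Lambda^*=T^{-1}\mathbb Z^r$. Only finitely many sublattices of $\Lambda$ have determinant at most 1, so there is a sublattice $\Lambda_0$ of least determinant. Let $W$ be its span. Minimality gives $\Lambda_0=\Lambda\cap W$.

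Let $L_1$ be the orthogonal projection of $\Lambda$ onto $W^\perp$, and let $L_2$ be the dual of $\Lambda_0$ in $W$. Both are weakly stable:

- A sublattice of $L_1$ with preimage $\Gamma\subseteq\Lambda$ has determinant $\det\Gamma/\det\Lambda_0\ge1$.
- A primitive sublattice $\Gamma$ of $L_2$ has determinant $\det(\Lambda_0\cap\Gamma^\perp)/\det\Lambda_0\ge1$. Passing to a sublattice of finite index only increases the determinant.

Classify $u\in A^\circ$ by the projection of $Ta_u$ onto $W^\perp$, which lies in $L_1$. Classify $v\in B^\circ$ by the projection of $T^{-1}a_v$ onto $W$, which lies in $L_2$. On each side, any two projections differ by a lattice vector of squared length at most $12\sqrt\eta\,r$. By Lemma 5 below and (4), the number of classes on each side is at most
$$\exp\big(O(\eta^{1/8}r)\big)\le\exp\big(O(K^{-1/8}\ln N)\big)\le N^{1/4}.$$

Take classes $C\subseteq A^\circ$ and $C'\subseteq B^\circ$, and fix $u_0\in C$ and $v_0\in C'$. For $u\in C$ and $v\in C'$ we have $T(a_u-a_{u_0})\in W$ and $T^{-1}(a_v-a_{v_0})\in W^\perp$. Thus $\langle a_u-a_{u_0},a_v-a_{v_0}\rangle=0$, or equivalently
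$$w_{uv}=w_{uv_0}+(w_{u_0v}-w_{u_0v_0}).$$
With these two terms as prices, the complete bipartite graph on $C\times C'$ is a bin of order 1 that serves all its edges. These bins have total size at most $N^{1/4}(|A|+|B|)\le2N^{-1/4}|A||B|$. $\square$

**Lemma 5.** *There is an absolute constant $\theta_0>0$ such that, for $0<\theta\le\theta_0$, a weakly stable lattice of rank at most $r$ has at most $\exp(O(\theta^{1/4}r))$ vectors of squared length at most $\theta r$.*

The reverse Minkowski theorem [19] gives the bound $\frac32\exp(O(\theta r\log^2r))$, which does not suffice for constant $\theta$. We repeat its proof with Pisier's ellipsoid as the input from convex geometry.

*Proof.* Let $\gamma_s$ be the measure on $\mathbb R^n$ with density $s^{-n}e^{-\pi|x|^2/s^2}$. Let $G_s(L)$ be the $\gamma_s$-measure of the Voronoi cell $\mathcal V(L)$ of a lattice $L$, taken in its span. Call a symmetric convex body $\Omega$ *$s$-isotropic* if $\int_\Omega xx^{\mathsf T}\,d\gamma_s$ is a multiple of the identity. We use the following published results, for any $s>0$. Items (a)–(d) are in [19, Sections 2–4].

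- **(a)** $\sum_{y\in L}e^{-\pi|y|^2/s^2}\le1/G_s(L)$.
- **(b)** $G_s(L)\ge G_s(L')\,G_s(L/L')$ for every primitive sublattice $L'$. Here $L/L'$ is the projection of $L$ orthogonally to $L'$.
- **(c)** The stable lattices form a compact subset of the determinant-one lattices in $\mathbb R^n$. A lattice $L$ on the boundary of this subset has a primitive sublattice $L'$, of rank strictly between $0$ and $n$, with $L'$ and $L/L'$ stable. Every weakly stable lattice has a filtration by primitive sublattices whose successive quotients are stable lattices scaled by factors at least 1.
- **(d)** The map $T\mapsto G_s(TL)$ on $\mathrm{SL}_n(\mathbb R)$ is differentiable. If the identity is a critical point, then $\mathcal V(L)$ is $s$-isotropic.
- **(e)** If $\Omega$ is $s$-isotropic, then $\gamma_s(\Omega)\ge\gamma_s(T\Omega)$ for all $T\in\mathrm{SL}_n(\mathbb R)$ ([8]; see also [19, Section 4]).
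- **(f)** There is an absolute constant $\kappa$ such that every symmetric convex body $\Omega\subset\mathbb R^n$ has a centered ellipsoid $\mathcal E$ with the following property. For every $x\ge1$, each of $\Omega$ and $\mathcal E$ is covered by at most $e^{\kappa n/x}$ translates of $x$ times the other [18].

Let $\Omega$ have volume 1. By (f) with $x=1$, the ellipsoid $\mathcal E$ has volume at least $e^{-\kappa n}$. So some $T\in\mathrm{SL}_n(\mathbb R)$ maps it to a ball whose radius is at least a constant times $\sqrt n$. By Markov's inequality, $\gamma_s(T\mathcal E/x)\ge1-O(s^2x^2)$.

The ball $T\mathcal E/x$ is covered by at most $e^{\kappa n/x}$ translates of $T\Omega$. By Anderson's inequality [2], each translate has measure at most $\gamma_s(T\Omega)$. Taking $x=s^{-2/3}$, we obtain absolute constants $s_0,\kappa'>0$ such that
$$\gamma_s(T\Omega)\ge\exp(-\kappa'ns^{2/3})\qquad\text{for } s\le s_0. \tag{8}$$

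Fix $s\le s_0$. We show by induction on $n$ that $G_s(L)\ge\exp(-\kappa'ns^{2/3})$ for stable $L$ of rank $n$. By (c) and (d), we may take $L$ to minimize $G_s$ among these lattices. If $L$ is an interior point of the set of stable lattices, as it is when $n=1$, then its Voronoi cell is $s$-isotropic by (d). That cell has volume 1, so (e) and (8) give the bound. If $L$ is a boundary point, the bound follows from (b), (c) and induction.

Scaling a lattice up increases $G_s$, so (b) and (c) extend the bound to weakly stable lattices. By (a), the number of vectors in question is at most $\exp(\pi\theta r/s^2+\kappa'rs^{2/3})$. Now take $s=\theta^{3/8}$. $\square$

### 4.3 Rough pairs

For a rough pair we use bins of order $k$, whose edges are the pairs with a sufficiently large centered inner product. Throughout this subsection $(A,B)$ is rough, and
$$M(u,v)=\langle a_u-\bar a_A,\,a_v-\bar a_B\rangle .$$
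By (1), $|M(u,v)|\le4r$.

**Lemma 6.** *The set $A\times B$ can be served by bins of total size $O(|A||B|N^{-\delta})$.*

*Proof.* By Lemma 7 below, $A$ and $B$ can be cut into blocks of $m$ nodes, leaving fewer than $m$ nodes on each side, with the following property. Any $k$ nodes from a block of $A$ and any $k$ nodes from a block of $B$ include a pair with $M(u,v)\ge t$. The leftover nodes occur in $O(N^{-1/4}|A||B|)$ pairs, which receive singleton bins.

Put
$$\alpha_u=\lfloor\langle a_u,\bar a_B\rangle\rfloor,\qquad\beta_v=\lfloor\langle\bar a_A,a_v-\bar a_B\rangle\rfloor,\qquad R(u,v)=\langle a_u,a_v\rangle-\alpha_u-\beta_v .$$
Then $R$ is integer valued, $M\le R<M+2$, and $w_{uv}=\ell-\alpha_u-\beta_v-R(u,v)$.

For each pair of blocks and each integer $d\in[-4r,t]$, form the graph of pairs with $R(u,v)\ge d$. Give $u$ the price $\ell-\alpha_u-d$ and $v$ the price $-\beta_v$. Condition (B1) holds, with equality when $R(u,v)=d$. The graph contains every pair of these blocks with $M(u,v)\ge t$, so (B2) holds with order $k$. By (3) and (4), these bins have total size
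$$O\Big(\frac{|A||B|}{m^2}\cdot r\cdot mk^4\ln^3N\Big)=O\big(|A||B|\,h^{12}e^{-h/5}\big)=O\big(|A||B|N^{-\delta}\big).$$

A pair that is still unserved has $R(u,v)>t$, and hence $M(u,v)\ge t/2$. Fix $v$. Since $|a_v-\bar a_B|\le2\sqrt r$, Lemma 3 bounds the fraction of such $u\in A$ by
$$\exp\Big(1-\frac{t^2}{16Kr}\Big)=\exp\Big(1-\frac94K^{-71}r\Big)\le eN^{-\delta}.$$
These pairs also receive singleton bins. $\square$

**Lemma 7.** *Order $A$ and $B$ independently and uniformly at random. Cut each into consecutive blocks of $m$ nodes, discarding the remainder. With probability at least $1-N^{-4}$, any $k$ nodes from a block of $A$ and any $k$ nodes from a block of $B$ include a pair with $M(u,v)\ge t$.*

*Proof.* Fix $k$ places in a block of each ordering, and let $u_1,\dots,u_k$ and $v_1,\dots,v_k$ be the nodes that occupy them. Put $J_0=B$ and
$$J_i=\{v\in J_{i-1}:M(u_i,v)<t\}.$$
The conclusion fails for these places exactly when every $v_j$ lies in $J_k$.

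Call step $i$ *slow* if $|J_{i-1}|\ge e^{-5h}|B|$ and the step removes fewer than $e^{-h/8}|J_{i-1}|$ nodes. Given $u_1,\dots,u_{i-1}$, Lemma 8 below shows that fewer than $e^{-5h}|A|$ choices of $u_i$ make the step slow. As $k\le|A|/2$, the conditional probability of a slow step is at most $2e^{-5h}$.

If $|J_k|\ge e^{-5h}|B|$, then at most $5he^{h/8}\le k/2$ steps are not slow. This has probability at most $2^k(2e^{-5h})^{k/2}$. If instead $|J_k|<e^{-5h}|B|$, then all the $v_j$ lie in $J_k$ with probability at most $e^{-5hk}$. So the chosen places fail with probability at most $(4e^{-5h/2})^k$.

There are at most $N^2m^{2k}\le N^2(4e^{2h})^k$ choices of blocks and places. By (4), the total probability of failure is at most
$$N^2(16e^{-h/2})^k\le N^2e^{-k}\le N^{-4}.\qquad\square$$

The remaining lemma is where roughness is used. Passing to subsets of density $e^{-5h}$ lowers the mean of $M$ by at most $t$. We show that reweighting the two subsets, strongly on one side and only slightly on the other, raises the mean by much more.

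**Lemma 8.** *Let $I\subseteq A$ and $J\subseteq B$ satisfy $|I|\ge e^{-5h}|A|$ and $|J|\ge e^{-5h}|B|$. Then some $u\in I$ has $M(u,v)\ge t$ for at least $e^{-h/8}|J|$ nodes $v\in J$.*

*Proof.* We first show that roughness survives reweighting. Let $\mu'$ and $\nu'$ be distributions on $A$ and $B$ with point masses at most $e^H/(2|A|)$ and $e^H/(2|B|)$, respectively. We claim that
$$\operatorname{tr}(\Sigma_{\mu'}\Sigma_{\nu'})\ge\eta r/2. \tag{9}$$

Put $n_0=\lceil e^{-H}|A|\rceil$, which is at most $2e^{-H}|A|$ by (4). The masses of $\mu'$ are at most $1/n_0$, so $\mu'$ is a mixture of uniform distributions on sets of $n_0$ nodes. The analogous statement holds for $\nu'$. The covariance of a mixture dominates the mixture of the covariances. It therefore suffices to prove (9) for uniform distributions on sets $A'\subseteq A$ and $B'\subseteq B$ of density at least $e^{-H}$.

Write $\Sigma_{A'}-\Sigma_A=E_+-E_-$, using its positive and negative spectral parts. By Lemma 3, $\operatorname{tr}E_-\le\xi$. Also $\|E_-\|\le\|\Sigma_A\|\le6K$, because $\Sigma_{A'}\succeq0$. Both $\Sigma_A$ and $E_-$ are positive semidefinite, so $\|\Sigma_A-E_-\|\le6K$. Applying Lemma 3 to $B$, we obtain
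$$
\begin{aligned}
\operatorname{tr}(\Sigma_{A'}\Sigma_{B'})&\ge\operatorname{tr}\big((\Sigma_A-E_-)\Sigma_{B'}\big)\\
&\ge\operatorname{tr}\big((\Sigma_A-E_-)\Sigma_B\big)-6K\xi\\
&\ge\operatorname{tr}(\Sigma_A\Sigma_B)-12K\xi\ \ge\ \eta r/2 .
\end{aligned}
$$
This proves (9).

Now suppose that the lemma fails. Put $x=H/2$ and $y=h/10$. Consider distributions $\mu$ on $I$ and $\nu$ on $J$ subject to the caps
$$\mu(u)\le e^x/|I|,\qquad\nu(v)\le e^y/|J|.$$
Write $M(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)M(u,v)$. For each $u\in I$, the nodes $v$ with $M(u,v)\ge t$ have $\nu$-mass at most $e^{y-h/8}=e^{-h/40}$. Hence
$$M(\mu,\nu)\le t+4re^{-h/40}\le2t. \tag{10}$$

Define $\mathrm{KL}(\mu)=\sum_u\mu(u)\ln(|I|\mu(u))\ge0$, and define $\mathrm{KL}(\nu)$ likewise. Subject to the caps, choose $(\mu,\nu)$ to maximize
$$F(\mu,\nu)=M(\mu,\nu)-\alpha\,\mathrm{KL}(\mu)-\beta\,\mathrm{KL}(\nu),\qquad\text{where }\alpha=\frac{12t}x,\quad\beta=\frac{12t}y.$$
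At the uniform distributions, regularity gives
$$F=\langle\bar a_I-\bar a_A,\bar a_J-\bar a_B\rangle\ge-K(1+5h)\ge-t.$$
By (10), the maximizer therefore has $\mathrm{KL}(\mu)\le x/4$ and $\mathrm{KL}(\nu)\le y/4$.

A node at its cap contributes $x\mu(u)$ to $\mathrm{KL}(\mu)$, and every other node contributes at least $-1/(e|I|)$. So the nodes at the cap have total mass at most $1/4+1/(ex)\le1/2$. Hence the set
$$I_0=\{u\in I:0<\mu(u)<e^x/|I|\}$$
has $\mu(I_0)\ge1/2$. Let $\mu'$ be $\mu$ conditioned on $I_0$. Its masses are at most $2e^{x+5h}/|A|\le e^H/(2|A|)$. Define $\nu'$ from $\nu$ in the same way. The corresponding bounds hold for it, so (9) applies.

Let $\omega$ be the largest singular value of $\Sigma_{\mu'}^{1/2}\Sigma_{\nu'}^{1/2}$. By (9), $\omega^2\ge\eta/2$. Choose unit vectors $z,z'$ with $\langle\Sigma_{\mu'}^{1/2}z,\Sigma_{\nu'}^{1/2}z'\rangle=\omega$. Using the pseudoinverse, put
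$$\varphi(u)=\big\langle a_u-\mathbb E_{\mu'}a,\ \Sigma_{\mu'}^{-1/2}z\big\rangle .$$
Then $\mathbb E_{\mu'}\varphi=0$, $\mathbb E_{\mu'}\varphi^2\le1$ and $\mathbb E_{\mu'}[\varphi\,a]=\Sigma_{\mu'}^{1/2}z$. Define $\psi$ from $\nu'$ and $z'$ in the same way.

For small $|\varepsilon|$, the vectors
$$\mu+\varepsilon\alpha^{-1/2}\varphi\mu'\qquad\text{and}\qquad\nu+\varepsilon\beta^{-1/2}\psi\nu'$$
are distributions that obey the caps. Consider second derivatives along this path at $\varepsilon=0$. That of $M$ is $2\omega/\sqrt{\alpha\beta}$. That of $\alpha\,\mathrm{KL}(\mu)$ is $\mathbb E_{\mu'}\varphi^2/\mu(I_0)\le2$, and that of $\beta\,\mathrm{KL}(\nu)$ is likewise at most 2. Since $F$ is maximal at $\varepsilon=0$, we get $\omega\le2\sqrt{\alpha\beta}$. Therefore
$$\tfrac12K^{-9}\le\omega^2\le4\alpha\beta=O\Big(\frac{t^2}{Hh}\Big)=O(K^{-10}),$$
which is false for large $K_0$. $\square$

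### 4.4 Construction algorithm

The proof can be made algorithmic. We count arithmetic operations, comparisons, roundings, logarithms and exponentials of real numbers at unit cost.

**Theorem 2.** *If $p\le N$, a randomized algorithm using $N^{O(r^2)}$ operations produces a program as in Theorem 1 with probability at least $1-1/N$. For a fixed alphabet and $\ell=O(\log N)$, this is $\exp(O(\log^3N))$ operations.*

*Proof.* Only two steps require a search.

The first is finding a set $I$ that violates (5). Let $z_u$ be the pair consisting of $a_u-\bar a_A$ and $(a_u-\bar a_A)(a_u-\bar a_A)^{\mathsf T}$. Let $(\Delta,\Pi)$ be the average of $z_u$ over $I$. Up to a term independent of $I$, the quantity $D_A(I)$ equals
$$|\Delta|^2+\operatorname{tr}(S_A^{-1}\Pi)-\ln\det\begin{pmatrix}1&\Delta^{\mathsf T}\\\Delta&\mathrm{Id}+\Pi\end{pmatrix},$$
which is convex in $(\Delta,\Pi)$. Among sets of a given cardinality, its maximum is thus attained at a vertex of the convex hull of the averages. Such a vertex comes from an initial segment of the nodes, sorted by a generic linear function of $z_u$. These orderings correspond to the cells of an arrangement of at most $N^2$ hyperplanes in dimension $O(r^2)$. The cells can be listed with $N^{O(r^2)}$ operations [6].

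The second is finding the classes in Lemma 4. Try each subspace $W_0$ spanned by at most $r$ differences $a_u-a_{u'}$ with $u,u'\in A^\circ$. Classify $u\in A^\circ$ by $a_u$ modulo $W_0$, and $v\in B^\circ$ by the restriction of $\langle a_v,\cdot\rangle$ to $W_0$. The costs are additive on each pair of classes. One candidate is the span of the differences within the classes of $A^\circ$ in Lemma 4. It gives at most $N^{1/4}$ classes on each side.

The only possible error comes from Lemma 7. There are at most $p^2N\le N^3$ rough pairs, so the probability of error is at most $1/N$. $\square$

## 5 Conclusions

For motifs of logarithmic length over a fixed alphabet, the full strength of LP1 requires neither its quadratically many variables nor the exponentially many constraints of LP2. For each pair of parts, the proof uses only a representation of the form (1), in which the additive constant is immaterial. It therefore also applies to any table of letter costs in $\{0,\dots,S\}$, with $\sigma\ell S^2$ in place of $\sigma\ell$: encode one part by indicator vectors and the other by negated columns of the table.

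Several questions remain. We have not optimized $\delta$, and the saving proved here is too small to matter at the sizes tested in [13]. The constraints (LP3e) may be dense, so we claim no improvement in the number of nonzero coefficients or in solution time. It would be useful to find the covers in polynomial time. Finally, we have not used the overlap between consecutive substrings, which may allow smaller covers.
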